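\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{conjecture}{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\En}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Pn}{\mathcal P_n}

\begin{document}

\title{\bf Statistical and Computational Limits of Valid Inference for a Discrete Treatment in High-Dimensional Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much sparsity is needed for valid inference on a nonzero conditional log-odds ratio, when the treatment has $L\ge3$ dose levels and its propensity score is known or well estimated. Suppose that $s$ of the $d$ covariates are active, that their distribution is unknown, and that $d$ is polynomially larger than $s^2$. With $\delta^2=s\log d/n$, the minimax rate is $n^{-1/2}+\delta^{L+1}$. A conditional posterior attains it, and its credible intervals are valid whenever $s\log d=o(n^{L/(L+1)})$. Higher-order orthogonal scores give the slower rate $n^{-1/2}+\delta^{L}$. Under the partite planted clique conjecture, no polynomial-time method improves on the slower rate by a power of $n$. For three doses, root-$n$ inference is therefore possible up to sparsity $n^{3/4}$, but computable only up to $n^{2/3}$, even in a randomized trial. The results for three doses cover all well-conditioned sub-Gaussian designs. For more doses we add a Poincar\'e-type condition. The main tool is a theorem showing that the skewness of a sub-Gaussian vector is controlled by a set of directions of polylogarithmic Gaussian width.
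\end{abstract}

\noindent{\it Keywords:} Bernstein--von Mises theorem, minimax rate, non-collapsibility, planted clique, variance-weighted projection

\section{Introduction}

\subsection{A Motivating Example}

A trial assigns patients at random to zero, one or two units of a drug and records whether they respond. A large genomic profile is measured at baseline. The investigator wants an interval for the log-odds ratio per unit of dose, conditional on the profile. Many genes may have small effects, so the number of active covariates may well exceed $\sqrt n$.

In a linear model, randomization would settle the matter. In a logistic model it does not, because any part of the covariate effect that the fit misses attenuates the odds ratio \citep{gail}. We ask how many active covariates can be tolerated, and whether the answer changes when the interval must be computed in polynomial time.

\subsection{Problem Formulation}

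We observe $n$ independent copies of $(Y,X,Z)$, where $Y\in\{0,1\}$, $X\in\{0,\dots,L-1\}$ and $Z\in\R^d$. The number of levels $L$ is fixed. With $\sigma(t)=e^t/(1+e^t)$, the model is
\begin{equation}\label{model}
P(Y=1\mid X,Z)=\sigma(\theta_0X+Z^T\beta_0),
\end{equation}
where $\beta_0$ has at most $s$ nonzero entries. The law of $Z$ is unknown. The propensity scores $p_x(z)=P(X=x\mid Z=z)$ are known or accurately estimated. The target is $\theta_0$, and no lower bound is placed on the nonzero entries of $\beta_0$. Throughout,
\[
\delta=\sqrt{s\log d/n}
\]
is the usual estimation error of $\beta_0$.

\subsection{Connections to Causal Inference}

Under consistency and ignorability, $\theta_0$ is the conditional causal log-odds ratio between consecutive doses. Error in estimating $\beta_0$ can bias an estimator of $\theta_0$ through confounding and through the non-collapsibility of the odds ratio. An accurate propensity score removes the first source. All our lower bounds hold in balanced randomized trials, so they measure the cost of the second.

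\subsection{Literature Review}

Our starting point is \citet{ojha}. For a binary treatment, they build a conditional posterior from a variance-weighted projection of $X$ given $Z$, and they give a normal approximation when $s^2\log d=o(\sqrt n)$. They remark that this can be relaxed to $s\log d=o(\sqrt n)$, and they write down the projection for the multi-level model \eqref{model}. Debiased frequentist intervals have the same square-root threshold up to logarithms \citep{vdg,belloni,cgm}. \citet{cgm} show that it cannot be avoided when the whole design is unknown. Their bound does not cover a known treatment mechanism, and in linear regression a known design removes the barrier \citep{caiguo}.

The established way to tolerate a slower nuisance rate is higher-order orthogonality \citep{waterman,mackey,bjw,bjnw}. A score orthogonal to order $k$ has bias $O(\delta^{k+1})$. The score in Section~\ref{sec:proj} is a projected score of this type, and the idea belongs to those papers. Related lower bounds treat the nuisance estimator as a black box \citep{jms,jinsyr}. They do not say whether the linear structure in \eqref{model} allows a better rate.

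\citet{xie} give evidence of computational barriers for testing linear functionals in sparse linear regression, where the difficulty comes from an unknown covariance. \citet{tang} study computational limits for cumulant tensors. Our reduction uses the Gaussianization of \citet{mawu} and the rotation technique that \citet{bb} developed for sparse Gaussian mixtures.

It is classical that most projections of a high-dimensional vector are nearly Gaussian under mild conditions \citep{df}. We need to control every projection. The proof combines duality with Talagrand's comparison theorem, a combination that \citet{dhpt} used to certify sub-Gaussian moments.

\subsection{Our Contributions}

Table~\ref{tab} summarizes the results. There are three contributions.

First, we find the minimax rate for $L\ge3$, with no logarithmic gap, and we attain it with a conditional posterior. Its bias is smaller by a factor $\delta$ than the bound given by the highest available order of orthogonality. The gain comes from choosing the nuisance estimate so that its prediction error has a nearly Gaussian $L$th moment.

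Second, we prove that such a choice is always possible. Theorem~\ref{thm:width} shows that this moment is nearly Gaussian as soon as the estimation error is nearly orthogonal to a small set of directions.

Third, we show that the gain is out of reach in polynomial time, under the partite planted clique conjecture. There is thus a range of sparsities in which a valid root-$n$ posterior exists, but no such posterior can be sampled efficiently.

\begin{table}[ht]
\centering
\begin{tabular}{|c|cc|cc|}
\hline
&\multicolumn{2}{c|}{All procedures}&\multicolumn{2}{c|}{Polynomial time}\\
Levels&Rate&Threshold&Rate&Threshold\\
\hline
$L=2$&$n^{-1/2}+\delta^2$&$n^{1/2}$&$n^{-1/2}+\delta^2$&$n^{1/2}$\\
$L=3$&$n^{-1/2}+\delta^4$&$n^{3/4}$&$n^{-1/2}+\delta^3$&$n^{2/3}$\\
$L\ge4$&$n^{-1/2}+\delta^{L+1}$&$n^{L/(L+1)}$&$n^{-1/2}+\delta^{L}$&$n^{(L-1)/L}$\\
\hline
\end{tabular}
\caption{Optimal rates, and the largest order of $s\log d$ that permits the root-$n$ rate. For $L\ge3$, optimality of the polynomial-time entries is conditional and holds up to factors $n^{\varepsilon}$. The binary row is included for comparison (Remark~\ref{rem:binary}).}
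\label{tab}
\end{table}

Section~\ref{sec:method} constructs the posterior, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{app}.

\section{Bayesian Conditional Posterior for Inference}\label{sec:method}

\subsection{Notations}

We write $N$ for a standard normal variable and $G$ for a standard normal vector. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. The Euclidean norm of the $k$ entries of $v$ that are largest in absolute value is $\|v\|_{(k)}$. Put $W=(X,Z)$. A constant $M\ge2$ is fixed, and $\Theta=\{\theta:1/M\le|\theta|\le M\}$. The functions $\hat p_x$ are the known or estimated propensity scores.

We split the sample into halves. The nuisance quantities for each half are computed from the other half, which is divided into five folds of nearly equal size. The average over fold $k$ is $\En_k$. The symbol $E$ denotes expectation over a new observation, with all estimates held fixed.

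\subsection{Formulation of the Proposed Conditional Posterior}

\subsubsection{A higher-order variance-weighted projection}\label{sec:proj}

Fix $\vartheta\in\Theta$, $g\in\R$ and $p\in[1/M,1]^L$, and put $\mu_x=\sigma(\vartheta x+g)$. Regress $x$ on $1,\mu_x,\dots,\mu_x^{L-2}$ with weights $p_x\mu_x(1-\mu_x)$. Let $h_x$ be the fitted value and $a_x=x-h_x$ the residual. For $L=2$, $h_x$ is the projection of \citet{ojha}. Since $\sigma^{(j)}/\sigma'$ is a polynomial of degree $j-1$ in $\sigma$, the normal equations give
\begin{align}
\sum_xp_xa_x\sigma^{(j)}(\vartheta x+g)&=0,\qquad 1\le j\le L-1,\label{orth}\\
\sum_xp_xa_x\,x\,\sigma'(\vartheta x+g)&=\sum_xp_xa_x^2\,\sigma'(\vartheta x+g)=:\iota(\vartheta,g,p).\label{info}
\end{align}
The order cannot be raised, because one more power of $\mu_x$ would make the residual zero.

To \emph{evaluate at} $(\vartheta,b)$ means to take $g=Z^Tb$ and $p=\hat p(Z)$. We then write $\eta(x)=\vartheta x+Z^Tb$, $\eta=\eta(X)$ and $a=a_X$, and we define
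\[
w(Z)=\frac1{L!}\sum_x\hat p_x(Z)a_x\sigma^{(L)}(\eta(x)).
\]
For even $L$ we also use
\begin{align*}
a^\circ&=\frac{1\{X=0\}\sigma'(\eta(1))}{\hat p_0(Z)}-\frac{1\{X=1\}\sigma'(\eta(0))}{\hat p_1(Z)},\\
w^\circ(Z)&=\sigma'(\eta(0))\sigma'(\eta(1))\{\sigma(\eta(1))-\sigma(\eta(0))\}.
\end{align*}

\subsubsection{The bias that orthogonality leaves}

With $v=\beta_0-b$, the score $a\{Y-\sigma(\eta)\}$ has leading bias $E[w(Z)(v^TZ)^L]$. Suppose that $v^TZ$ were a centered Gaussian variable independent of $w(Z)$. The bias would then vanish for odd $L$, and for even $L$ it would depend on one estimable variance. We measure the departure from this situation by
\begin{equation}\label{gamma}
\Gamma_{j,w}(v)=E[w(Z)(v^TZ)^j]-E[w(Z)]\,E[N^j]\,\{E(v^TZ)^2\}^{j/2}.
\end{equation}
The aim is an estimate of $\beta_0$ whose error has the usual length $\delta$, but makes $\Gamma_{L,w}$ of order $\delta^{L+1}$.

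\subsubsection{Initial estimators}

\textbf{Step 1.} On fold 1, minimize the average logistic loss plus $\lambda\|(\vartheta,b)\|_1$, where $\lambda=C_1\sqrt{\log d/n}$ and $C_1=C_1(M,L)$ is large. Keep the $s$ entries of the fitted $b$ that are largest in absolute value, and call the result $\hat\beta$. Project the fitted $\vartheta$ onto $\Theta$ to obtain $\vartheta_0$.

\textbf{Step 2.} For $k=0,\dots,L-2$, let $\vartheta_{k+1}$ be the projection onto $\Theta$ of
\[
\vartheta_k+\frac{\En_2[a\{Y-\sigma(\eta)\}]}{\En_2[a^2\sigma'(\eta)]},
\]
evaluated at $(\vartheta_k,\hat\beta)$. Put $\tilde\theta=\vartheta_{L-1}$. These two steps take polynomial time.

\subsubsection{Correction along the non-Gaussian directions}

For the full procedure we require $\delta\ge n^{-1/7}$. If this fails, we first increase $s$ to the smallest integer for which it holds. Nothing is lost, since then $\delta^{L+1}=o(n^{-1/2})$ for $L\ge3$.

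\textbf{Step 3.} Evaluate $w$ and $w^\circ$ at $(\tilde\theta,\hat\beta)$. Put $\Gamma=|\Gamma_{L,w}|$ for odd $L$, and $\Gamma=|\Gamma_{L,w}|+|\Gamma_{2,w^\circ}|$ for even $L$. Let $\mathcal V$ be a $\delta$-net of the $2s$-sparse unit vectors, with $|\mathcal V|\le(3d/\delta)^{2s}$. On fold 3, estimate each expectation over $Z$ in \eqref{gamma} by the median of $\lceil40s\log d\rceil$ block means. This gives $\hat\Gamma(v)$ for $v\in\mathcal V$. Among sets $\A$ of at most $\exp(n\delta^4)$ unit vectors, choose one that minimizes
\[
\max_{v\in\mathcal V}\frac{\hat\Gamma(v)}{\delta+\max_{u\in\A}|u^Tv|}.
\]

\textbf{Step 4.} We debias each $u^T\hat\beta$, $u\in\A$, in the manner of \citet{jm}. Evaluate $\eta$ at $(\tilde\theta,\hat\beta)$. Choose weights $\omega_i$ on fold 4 to minimize
\begin{equation}\label{weights}
(\En_4\omega^2)^{1/2}+\delta^{-1}\big\|\En_4[\omega\sigma'(\eta)W]-(0,u)\big\|_{(2s+1)},
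\end{equation}
and put $\hat m_u=u^T\hat\beta+\En_4[\omega\{Y-\sigma(\eta)\}]$. Let $\tilde\beta$ minimize
\begin{equation}\label{refit}
\|b-\hat\beta\|+\delta^{-1}\max_{u\in\A}|u^Tb-\hat m_u|
\end{equation}
over $s$-sparse vectors $b$.

\textbf{Step 5.} For odd $L$, put $\hat\tau=0$. For even $L$, let $\hat\tau^2$ be the projection onto $[0,1]$ of $\En_5[a^\circ\{Y-\sigma(\eta)\}]/\En_5[w^\circ]$, evaluated at $(\tilde\theta,\tilde\beta)$.

\subsubsection{Conditional posterior for $\theta$}

For observation $i$, take $(\tilde\theta,\tilde\beta,\hat\tau)$ from the half that does not contain $i$. Let $h_i$ and $\eta_i$ be the projection and the linear predictor at $(X_i,Z_i)$, evaluated at $(\tilde\theta,\tilde\beta)$. Define
\[
\bar\mu_i=E_N\,\sigma(\eta_i+\hat\tau N),\qquad \phi_i=\logit\bar\mu_i-\tilde\theta(X_i-h_i),
\]
where $\logit=\sigma^{-1}$. For a prior density $\pi$, the conditional posterior is
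\begin{equation}\label{cp}
\boxed{\;f(\theta\mid\text{data})\propto\pi(\theta)\prod_{i=1}^n\frac{\exp[Y_i\{(X_i-h_i)\theta+\phi_i\}]}{1+\exp\{(X_i-h_i)\theta+\phi_i\}}.\;}
\end{equation}
It has the form used by \citet{ojha}, with a different projection and different offsets.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Notations and Definitions}

Let $\ell_n(\theta)$ be the logarithm of the product in \eqref{cp}. Let $\hat\theta$ be its maximizer, or zero if there is no unique maximizer. Define
\[
I=E\,\iota(\theta_0,Z^T\beta_0,p(Z)).
\]
The class $\Pn$ consists of all laws that satisfy \eqref{model} and the assumptions below. The symbols $O_P$ and $o_P$ are uniform over $\Pn$. Unless stated otherwise, the constants $c,C>0$ depend only on $M$ and $L$.

\subsection{Assumptions and Regularity Conditions}

\begin{enumerate}[label=A\arabic*]
\item\label{A1} \textit{Dimension:} $d\ge n$, $\log d=n^{o(1)}$, $s\ge1$ and $s\log d=o(n)$.
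\item\label{A2} \textit{Design:} the first coordinate of $Z$ is $1$. Every unit vector $u$ satisfies $E\exp\{(u^TZ)^2/M^2\}\le2$ and $E(u^TZ)^2\ge1/M$.
\item\label{A3} \textit{Parameters:} $\|\beta_0\|_0\le s$, $\|\beta_0\|\le M$ and $\theta_0\in\Theta$.
\item\label{A4} \textit{Propensity scores:} $p_x$ and the given functions $\hat p_x$ take values in $[1/M,1]$. They satisfy $E\{\hat p_x(Z)-p_x(Z)\}^2\le\epsilon_n^2$, where $(\delta\vee n^{-1/7})\epsilon_n=o(n^{-1/2})$.
\item\label{A5} \textit{Information:} $I\ge1/M$.
\item\label{A6} \textit{Required only if $L\ge4$:} every polynomial $f$ of degree at most $L$ satisfies
\begin{equation}\label{poincare}
\Var f(Z)\le M\sum_{k=1}^L\|E\nabla^kf(Z)\|_F^2,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.
\end{enumerate}
The prior density $\pi$ is fixed, bounded, continuous and positive. Any Gaussian prior qualifies.

Assumption~\ref{A3} excludes effects near zero, where the regressors in Section~\ref{sec:proj} become collinear. With known propensity scores, the hypothesis $\theta_0=0$ can be tested exactly by re-randomization.

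Assumption~\ref{A4} holds with $\epsilon_n=0$ in a trial. It also holds if $\hat p$ is fitted on independent data at the rate $\sqrt{\log d/n}$ assumed by \citet{ojha}, provided $s\log^2d=o(n)$.

For Assumption~\ref{A5}, note that $\iota=0$ exactly when the divided difference of $\logit$ at $\mu_0,\dots,\mu_{L-1}$ is zero. We have
\begin{equation}\label{logitder}
\logit^{(L-1)}(\mu)=(L-2)!\,\{(1-\mu)^{1-L}+(-1)^L\mu^{1-L}\}.
\end{equation}
Hence $\iota$ is always positive for even $L$. For $L=3$, it vanishes only when $\mu_1=1/2$. In that case the assumption excludes only populations in which nearly everyone has risk close to $1/2$ at the middle dose.

Assumption~\ref{A6} follows by iterating a Poincar\'e inequality $\Var f(Z)\le CE\|\nabla f(Z)\|^2$. It therefore covers Gaussian and strongly log-concave designs. It also covers bounded linear transformations of independent sub-Gaussian variables, including discrete ones \citep[Theorem 1.4]{aw}.

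\subsection{Main Results}

\begin{theorem}[\textbf{Posterior Concentration}]\label{thm:upper}
Let $L\ge3$. Under Assumptions~\ref{A1}--\ref{A6},
\[
\hat\theta-\theta_0=O_P(n^{-1/2}+\delta^{L+1}),
\]
and the total variation distance between \eqref{cp} and the normal law with mean $\hat\theta$ and variance $1/(nI)$ is $o_P(1)$.

If $s\log d=o(n^{L/(L+1)})$, then $\sqrt{nI}(\hat\theta-\theta_0)$ is asymptotically standard normal. Equal-tailed credible intervals then have length $O_P(n^{-1/2})$, and their coverage tends to the nominal level uniformly over $\Pn$.
\end{theorem}

For the lower bounds, take $\hat p_x\equiv1/L$ and let $M$ exceed a constant depending on $L$. The proofs use only laws in which $X$ is uniform and independent of $Z$, and in which the nonconstant covariates are strongly log-concave.

\begin{theorem}[\textbf{Minimax Lower Bound}]\label{thm:lower}
Let $L\ge3$, let \ref{A1} hold, and suppose that $s\le d^{1/2-\kappa}$ for a fixed $\kappa>0$. There is $c=c(L,\kappa)>0$ such that
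\[
\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\Pn}P\big\{|\check\theta-\theta_0|\ge c(n^{-1/2}+\delta^{L+1})\big\}\ge2/5,
\]
where the infimum is over all estimators.
\end{theorem}

Steps 3 and 4 involve exhaustive searches. To show that their cost cannot be avoided, we use a weak form of the $k$-partite planted clique conjecture of \citet[Conjecture 2.3]{bb}.

\begin{conjecture}
Fix $\gamma>0$. Consider graphs whose vertices form $k$ known parts, each of size $\lceil k^{1+\gamma}\rceil$. Under the null, edges are present independently with probability $1/2$. Under the alternative, a clique is also planted on one uniformly chosen vertex from each part. No randomized polynomial-time test has both error probabilities tending to zero as $k\to\infty$.
\end{conjecture}

As is usual for such reductions, algorithms may use real arithmetic and draw uniform and Gaussian variables.

\begin{theorem}[\textbf{Polynomial-Time Rate}]\label{thm:comp}
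\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $L\ge2$, under \ref{A1}--\ref{A5}, Steps 1 and 2 give $\tilde\theta-\theta_0=O_P(n^{-1/2}+\delta^L)$.
\item Let $L\ge3$, $s=\lceil n^\alpha\rceil$ and $d=\lceil n^{\alpha'}\rceil$, where $1/2<\alpha<1$ and $\alpha'>2\alpha$. Assume the conjecture and fix $\varepsilon>0$. No randomized polynomial-time estimator $\check\theta$ satisfies
\[
\sup_{P\in\Pn}P\big(|\check\theta-\theta_0|\ge n^{-\varepsilon}\delta^L\big)\le1/3\quad\text{for all large }n.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:comp}(b), let $(L-1)/L<\alpha<L/(L+1)$. The posterior \eqref{cp} gives $95\%$ intervals that are asymptotically valid uniformly over $\Pn$ and have length $O_P(n^{-1/2})$. Under the conjecture, no polynomial-time algorithm, Bayesian or otherwise, produces such intervals.
\end{corollary}

The last result explains why a small set $\A$ suffices in Step 3. It concerns the design alone.

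\begin{theorem}[\textbf{Non-Gaussian Directions}]\label{thm:width}
Let $d\ge2$, let $Z$ satisfy the exponential moment bound in \ref{A2}, and let $w$ be any measurable function with $|w|\le1$. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $j=3$, or
\item $2\le j\le L$ and \eqref{poincare} holds.
\end{enumerate}
Then there is a seminorm $\Lambda$ on $\R^d$ such that
\[
|\Gamma_{j,w}(v)|\le\Lambda(v)\|v\|^{j-1}\quad\text{for all }v,\qquad E\Lambda(G)\le C\log^4d.
\]
\end{theorem}

The moment bound alone gives $\Lambda(v)=C\|v\|$, for which $E\Lambda(G)$ has order $\sqrt d$.

\section{Conclusion}\label{sec:conc}

For a nonzero conditional log-odds ratio, the sparsity that can be tolerated depends on the number of treatment levels. From three levels onward, it also depends on the computation allowed. Under the partite planted clique conjecture, a higher-order variance-weighted projection has the best exponent attainable in polynomial time. The minimax bias is smaller by exactly one factor of the nuisance error.

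Three questions remain open. We do not know whether Assumption~\ref{A6} is needed for $L\ge4$. We have not treated effects that tend to zero with $n$. Finally, our optimality claims concern rates, and we do not claim that $1/I$ is the smallest possible asymptotic variance.

\begin{thebibliography}{99}\small

\bibitem[Adamczak and Wolff(2015)]{aw} Adamczak, R. and Wolff, P. (2015), ``Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order,'' \textit{Probability Theory and Related Fields}, 162, 531--586.

\bibitem[Belloni et al.(2016)]{belloni} Belloni, A., Chernozhukov, V., and Wei, Y. (2016), ``Post-selection inference for generalized linear models with many controls,'' \textit{Journal of Business \& Economic Statistics}, 34, 606--619.

\bibitem[Bonhomme et al.(2024)]{bjw} Bonhomme, S., Jochmans, K., and Weidner, M. (2024), ``A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models,'' arXiv:2412.10304.

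\bibitem[Bonhomme et al.(2026)]{bjnw} Bonhomme, S., Jochmans, K., Newey, W. K., and Weidner, M. (2026), ``Higher-order Neyman orthogonality in moment-condition models,'' arXiv:2605.10842.

\bibitem[Brennan and Bresler(2020)]{bb} Brennan, M. and Bresler, G. (2020), ``Reducibility and statistical-computational gaps from secret leakage,'' \textit{Conference on Learning Theory}, 648--847; arXiv:2005.08099.

\bibitem[Bresler and Jiang(2023)]{bj} Bresler, G. and Jiang, T. (2023), ``Detection-recovery and detection-refutation gaps via reductions from planted clique,'' \textit{Conference on Learning Theory}; arXiv:2306.17719.

\bibitem[Cai and Guo(2017)]{caiguo} Cai, T. T. and Guo, Z. (2017), ``Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity,'' \textit{The Annals of Statistics}, 45, 615--646.

\bibitem[Cai et al.(2023)]{cgm} Cai, T. T., Guo, Z., and Ma, R. (2023), ``Statistical inference for high-dimensional generalized linear models with binary outcomes,'' \textit{Journal of the American Statistical Association}, 118, 1319--1332.

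\bibitem[Diaconis and Freedman(1984)]{df} Diaconis, P. and Freedman, D. (1984), ``Asymptotics of graphical projection pursuit,'' \textit{The Annals of Statistics}, 12, 793--815.

\bibitem[Diakonikolas et al.(2025)]{dhpt} Diakonikolas, I., Hopkins, S. B., Pensia, A., and Tiegel, S. (2025), ``SoS certifiability of subgaussian distributions and its algorithmic applications,'' \textit{ACM Symposium on Theory of Computing}.

\bibitem[Gail et al.(1984)]{gail} Gail, M. H., Wieand, S., and Piantadosi, S. (1984), ``Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates,'' \textit{Biometrika}, 71, 431--444.

\bibitem[Javanmard and Montanari(2014)]{jm} Javanmard, A. and Montanari, A. (2014), ``Confidence intervals and hypothesis testing for high-dimensional regression,'' \textit{Journal of Machine Learning Research}, 15, 2869--2909.

\bibitem[Jin et al.(2025)]{jms} Jin, J., Mackey, L., and Syrgkanis, V. (2025), ``It's hard to be normal: The impact of noise on structure-agnostic estimation,'' arXiv:2507.02275.

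\bibitem[Jin and Syrgkanis(2025)]{jinsyr} Jin, J. and Syrgkanis, V. (2025), ``Sharp structure-agnostic lower bounds for general linear functional estimation,'' arXiv:2512.17341.

\bibitem[Ma and Wu(2015)]{mawu} Ma, Z. and Wu, Y. (2015), ``Computational barriers in minimax submatrix detection,'' \textit{The Annals of Statistics}, 43, 1089--1116.

\bibitem[Mackey et al.(2018)]{mackey} Mackey, L., Syrgkanis, V., and Zadik, I. (2018), ``Orthogonal machine learning: Power and limitations,'' \textit{International Conference on Machine Learning}.

\bibitem[Ojha and Narisetty(2024)]{ojha} Ojha, A. and Narisetty, N. N. (2024), ``Valid Bayesian inference based on variance weighted projection for high-dimensional logistic regression with binary covariates,'' arXiv preprint.

\bibitem[Tang et al.(2026)]{tang} Tang, R., Han, Y., and Zhang, A. R. (2026), ``Statistical and computational limits for cumulant tensor inference: A regime in which efficient detection is harder than efficient estimation,'' arXiv:2603.26029.

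\bibitem[Tropp(2015)]{tropp} Tropp, J. A. (2015), ``An introduction to matrix concentration inequalities,'' \textit{Foundations and Trends in Machine Learning}, 8, 1--230.

\bibitem[van de Geer et al.(2014)]{vdg} van de Geer, S., B\"uhlmann, P., Ritov, Y., and Dezeure, R. (2014), ``On asymptotically optimal confidence regions and tests for high-dimensional models,'' \textit{The Annals of Statistics}, 42, 1166--1202.

\bibitem[Vershynin(2018)]{versh} Vershynin, R. (2018), \textit{High-Dimensional Probability}, Cambridge University Press.

\bibitem[Waterman and Lindsay(1996)]{waterman} Waterman, R. P. and Lindsay, B. G. (1996), ``Projected score methods for approximating conditional scores,'' \textit{Biometrika}, 83, 1--13.

\bibitem[Xie and Huang(2026)]{xie} Xie, J. and Huang, D. (2026), ``Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers,'' arXiv:2605.21360.

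\end{thebibliography}

\appendix

\section{Technical Lemmas and Proofs}\label{app}

\subsection{Additional Notations and Cited Results}

For a tensor $J$ of order three, $J_{(i)}$ is its $d\times d^2$ unfolding along mode $i$. The nuclear norm is $\|\cdot\|_*$. Besides the scalar inequalities of Hoeffding and Bernstein, we use the following results.

\begin{enumerate}[label=F\arabic*]
\item\label{F1} For $d_1\times d_2$ matrices $B_i$ \citep[Theorem 4.1.1]{tropp},
\[
E\Big\|\sum_iG_iB_i\Big\|\le\sqrt{2\log(d_1+d_2)}\ \max\Big\{\Big\|\sum_iB_iB_i^T\Big\|,\Big\|\sum_iB_i^TB_i\Big\|\Big\}^{1/2}.
\]
\item\label{F2} Under the exponential moment bound in \ref{A2}, every seminorm satisfies $\{E\Lambda(Z)^4\}^{1/4}\le CE\Lambda(G)$. This is Talagrand's comparison theorem with its tail bound \citep[Section 8.6]{versh}.
\item\label{F3} A bounded set $S\subset\R^d$ has a $t$-net of log-cardinality at most $Ct^{-2}(E\sup_{y\in S}y^TG)^2$. This is Sudakov's inequality \citep[Section 7.4]{versh}.
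\item\label{F4} Let a matrix have at most $B$ rows and columns, and independent centered entries bounded by $1$ with variances at most $\varsigma^2$. Its norm exceeds $t$ with probability at most $2B\exp\{-t^2/(2\varsigma^2B+2t/3)\}$ \citep[Theorem 6.1.1]{tropp}.
\item\label{F5} For $0<\mu\le c/\sqrt{\log R}$, a randomized map computable in time polynomial in $R$ sends the bit $1$ to $\mu+N$ and a fair bit to $N$, each up to total variation error $O(R^{-3})$ (\citealp{mawu}; \citealp[Lemma 6]{bj}).
\end{enumerate}

Uniform statements are proved along an arbitrary sequence of laws in $\Pn$. When analyzing one fold, we condition on the earlier ones.

\subsection{Proof of Theorem~\ref{thm:width}}

\begin{proof}[Proof of part (a)]
Put $T=E[w(Z)Z^{\otimes3}]$, so that $\Gamma_{3,w}(v)=\langle T,v^{\otimes3}\rangle$. For $m\in\{1,2,3\}$, define the norm $\|J\|_{[m]}=\max_{i\ne m}\|J_{(i)}\|$. We claim that
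\begin{equation}\label{decomp}
T=T^1+T^2+T^3\quad\text{with}\quad\sum_m\|T^m\|_{[m]}\le C\log^{7/2}d.
\end{equation}
Given this, let $T^m(v)$ be the matrix obtained by contracting mode $m$ of $T^m$ with $v$, and put $\Lambda(v)=\sum_m\|T^m(v)\|$. Then $|\langle T,v^{\otimes3}\rangle|\le\Lambda(v)\|v\|^2$. By \ref{F1}, $E\|T^m(G)\|\le\sqrt{2\log(2d)}\,\|T^m\|_{[m]}$, which proves the result.

\emph{Duality.} The dual of an infimal convolution of norms is the maximum of their duals, and conversely. So \eqref{decomp} follows if $\langle T,J\rangle\le C\log^{7/2}d$ for every tensor $J$ with the following property: for each pair of modes $\{i,i'\}$,
\[
J=J^{ii'}+J^{i'i}\quad\text{with}\quad\|J^{ii'}_{(i)}\|_*\le1,\quad\|J^{i'i}_{(i')}\|_*\le1.
\]

\emph{Dyadic blocks.} Fix such a $J$. For mode $i$, place the two matrices $J^{ii'}_{(i)}$, $i'\ne i$, side by side. The resulting matrix has nuclear norm at most $2$, so its $l$th singular value is at most $2/l$. Let $P_i^k$ project onto its left singular vectors with indices $2^k\le l<2^{k+1}$. These projections sum to the identity over $0\le k\le\log_2d$, and
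\[
\operatorname{rank}P_i^k\le2^k,\qquad\|P_i^kJ^{ii'}_{(i)}\|_F\le2\cdot2^{-k/2}.
\]
Thus $J$ is a sum of $O(\log^3d)$ blocks $K=(P_1^{k_1}\otimes P_2^{k_2}\otimes P_3^{k_3})J$. It suffices to prove that $E|\langle K,Z^{\otimes3}\rangle|\le C\sqrt{\log d}$ for each block.

\emph{One block.} By symmetry, assume $k_1\le k_2\le k_3$, and put $r=2^{k_2}$. The decomposition $J=J^{23}+J^{32}$ gives $\|K\|_F^2\le16/r$. Let $B_1,\dots,B_d$ be the slices of $K$ along mode 3, and define
\[
D_1=\sum_lB_lB_l^T+r^{-2}P_1^{k_1},\qquad D_2=\sum_lB_l^TB_l+r^{-2}P_2^{k_2}.
\]
Both have trace at most $17/r$. Put $\tilde B_l=D_1^{-1/2}B_lD_2^{-1/2}$, with inverses taken on the ranges of the projections. These inverses satisfy $\|D_1^{-1}\|,\|D_2^{-1}\|\le r^2$, so
\[
\Big\|\sum_l\tilde B_l\tilde B_l^T\Big\|\le r^2,\qquad\Big\|\sum_l\tilde B_l^T\tilde B_l\Big\|\le r^2.
\]
Writing $Z^{(l)}$ for the coordinates of $Z$, we have
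\[
|\langle K,Z^{\otimes3}\rangle|\le\|D_1^{1/2}Z\|\,\|D_2^{1/2}Z\|\,\Big\|\sum_lZ^{(l)}\tilde B_l\Big\|.
\]
By \ref{F2} and \ref{F1}, the three factors have $L^4$ norms at most $Cr^{-1/2}$, $Cr^{-1/2}$ and $Cr\sqrt{\log d}$. H\"older's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $\psi(v)=\log Ee^{v^TZ}$, and let $\kappa_k=\nabla^k\psi(0)$ be the cumulant tensors. Define the symmetric Appell tensors $H_k(z)$ by
\begin{equation}\label{appell}
e^{v^Tz-\psi(v)}=\sum_{k\ge0}\langle H_k(z),v^{\otimes k}\rangle/k!.
\end{equation}
The $i$th derivative of the left side in $z$ has expectation $v^{\otimes i}$. Hence, for a symmetric tensor $B$ of order $k$, the expectation $E\nabla^i\langle B,H_k\rangle(Z)$ equals $k!B$ if $i=k$, and is zero for all other $i\ge0$. By \eqref{poincare},
\begin{equation}\label{appellbound}
E\langle B,H_k(Z)\rangle^2\le C\|B\|_F^2,\qquad1\le k\le L.
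\end{equation}
Symmetrization extends this to every tensor $B$.

\emph{Removing the weight.} Put $U_k=E[w(Z)H_k(Z)]$. Then $\|U_k\|_F\le C$ by \eqref{appellbound}. Multiplying \eqref{appell} by $e^{\psi(v)}$ and comparing terms of degree $j$ gives
\[
E[w(v^TZ)^j]-E[w]E(v^TZ)^j=\sum_{k=1}^j\binom jkE(v^TZ)^{j-k}\langle U_k,v^{\otimes k}\rangle.
\]
For unit $v$, this is at most $C\sum_k\|U_k(v,\cdot)\|_F$ in absolute value. That sum is a seminorm in $v$ whose mean at $G$ is at most $C$.

\emph{Bounding the cumulants.} Let $\|\kappa_k\|_{i|k-i}$ be the operator norm of the $d^i\times d^{k-i}$ unfolding of $\kappa_k$. The identity $E[Ze^{v^TZ-\psi(v)}]=\nabla\psi(v)$ gives $\kappa_k=E[Z\otimes H_{k-1}]$. By Cauchy--Schwarz and \eqref{appellbound}, $\|\kappa_k\|_{1|k-1}\le C$ for $2\le k\le L$. With $\bar Z=Z-EZ$, we also have
\[
E[\bar Z^{\otimes2}e^{v^TZ-\psi(v)}]=\nabla^2\psi(v)+\{\nabla\psi(v)-EZ\}^{\otimes2}.
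\]
Since $H_2(Z)=\bar Z^{\otimes2}-\kappa_2$, comparing terms gives, for $3\le k\le L$,
\[
E[H_2\otimes H_{k-2}]=\kappa_k+\sum_{i=1}^{k-3}\binom{k-2}{i}\operatorname{Sym}(\kappa_{i+1}\otimes\kappa_{k-1-i}).
\]
In each product, the two factors carry one of the first two indices each, and $\operatorname{Sym}$ symmetrizes the other indices. The $2|k-2$ unfolding of the left side has bounded norm by \eqref{appellbound}. The unfolding of each product is a Kronecker product of two matrices of bounded norm, composed with an orthogonal projection. Therefore $\|\kappa_k\|_{2|k-2}\le C$.

Let $\Lambda_k(v)$ be the operator norm of $\kappa_k(v,\cdot)$, viewed as a $d\times d^{k-2}$ matrix. The two variance terms in \ref{F1} are $\|\kappa_k\|_{1|k-1}^2$ and $\|\kappa_k\|_{2|k-2}^2$. Hence $E\Lambda_k(G)\le C\sqrt{\log d}$.

In the moment--cumulant formula for $E(v^TZ)^j$, every partition that is not a pairing has a block of size one or of size at least three. Also $E(v^TZ)^2=v^T\kappa_2v+(v^TEZ)^2$. So, for unit $v$,
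\[
\big|E(v^TZ)^j-E[N^j]\{E(v^TZ)^2\}^{j/2}\big|\le C|v^TEZ|+C\sum_{k=3}^j\Lambda_k(v).
\]
Adding the seminorms and using homogeneity proves the result.
\end{proof}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:smooth}
The residuals $a_x(\vartheta,g,p)$ and their first derivatives are bounded on $\Theta\times\R\times[1/M,1]^L$.
\end{lemma}

\begin{proof}
Put $\lambda_x=e^{\vartheta x}$ and $t_x=1+(\lambda_x-1)\sigma(g)$. Then
\[
\sigma'(\vartheta x+g)=\frac{\sigma'(g)\lambda_x}{t_x^2},\qquad\mu_x-\mu_y=\frac{\sigma'(g)(\lambda_x-\lambda_y)}{t_xt_y}.
\]
Up to scale, the only vector that annihilates all polynomials of degree at most $L-2$ at the points $\mu_x$ has entries $1/\prod_{y\ne x}(\mu_x-\mu_y)$. The residual space is therefore spanned by $(c_x/p_x)_x$, where $c_x=t_x^L/\{\lambda_x\prod_{y\ne x}(\lambda_x-\lambda_y)\}$. Projecting onto this vector gives
\[
a_x=\frac{c_x}{p_x}\cdot\frac{\sum_yc_y\,y\,\lambda_yt_y^{-2}}{\sum_yc_y^2\lambda_yt_y^{-2}/p_y}.
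\]
This is a smooth function of $(\vartheta,\sigma(g),p)$ on the compact set $\Theta\times[0,1]\times[1/M,1]^L$.
\end{proof}

\begin{lemma}\label{lem:lasso}
Step 1 gives $|\vartheta_0-\theta_0|+\|\hat\beta-\beta_0\|=O_P(\delta)$.
\end{lemma}

\begin{proof}
We include the standard argument. The vector $W$ is sub-Gaussian. Since $\Var(X\mid Z)\ge c$, Assumption~\ref{A2} gives $E(u^TW)^2\ge c$ for unit $u$. By Cauchy--Schwarz and the tail bounds, there is a constant $R$ such that
\begin{equation}\label{curv}
E\big[(u^TW)^21\{|u^TW|\le R,\ |b^TW|\le R\}\big]\ge c
\end{equation}
for all unit $u$ and all $b\in\R^{d+1}$ with $\|b\|\le3M$.

Let $b_0=(\theta_0,\beta_0)$, let $z$ be the error of the penalized fit, and let $D(z)$ be the first-order Taylor remainder of the empirical loss at $b_0$. With probability tending to one, the gradient at $b_0$ has maximum norm at most $\lambda/2$. Comparing the objective at the fit and at $b_0$ then gives
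\[
\|z\|_1\le4\sqrt{s+1}\,\|z\|,\qquad D(z)\le C\delta\|z\|.
\]
Choose a Lipschitz function $\chi$ with $t^21\{|t|\le R\}\le\chi(t)\le t^21\{|t|\le2R\}$. For unit $u$ and $0\le t\le1$,
\[
D(tu)\ge ct^2\,\En_1[\chi(u^TW)1\{|b_0^TW|\le R\}].
\]
By symmetrization and contraction, the last average is within $O_P(\delta)$ of its mean, uniformly over $\|u\|_1\le4\sqrt{s+1}$. By \eqref{curv} and convexity, $D(z)\ge c\min(\|z\|,\|z\|^2)$. Thus $\|z\|=O_P(\delta)$. Thresholding and projection are nearest-point maps onto sets that contain the truth, so each at most doubles the error.
\end{proof}

\begin{lemma}\label{lem:bias}
Fix $\vartheta\in\Theta$, $b\in\R^d$ and $\tau\ge0$. Put $e=\theta_0-\vartheta$ and $v=\beta_0-b$, and suppose that $|e|+\|v\|+\tau=O(\delta)$. Evaluated at $(\vartheta,b)$,
\begin{align}
E[a\{Y-\sigma(\eta)\}]&=eI+E[w(v^TZ)^L]+O(|e|\delta+\delta^{L+1})+o(n^{-1/2}),\label{b1}\\
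E[a\{\sigma(\eta+\tau N)-\sigma(\eta)\}]&=E[w]E[N^L]\tau^L+O(\delta^{L+1})+o(n^{-1/2}),\label{b2}\\
E[a^2\sigma'(\eta)]&=I+O(\delta+\epsilon_n),\label{b3}\\
E[a^\circ\{Y-\sigma(\eta)\}]&=E[w^\circ(v^TZ)^2]+O(|e|+\delta^3)+o(n^{-1/2}).\label{b4}
\end{align}
\end{lemma}

\begin{proof}
Equation \eqref{b3} follows from Lemma~\ref{lem:smooth}. Put $\Delta=v^TZ$, so that $E|\Delta|^k=O(\delta^k)$ for each fixed $k$. The left side of \eqref{b1} equals
\[
E\sum_xp_x(Z)a_x\{\sigma(\eta(x)+ex+\Delta)-\sigma(\eta(x))\}.
\]
Replacing $p_x$ by $\hat p_x$ costs $O(\delta\epsilon_n)=o(n^{-1/2})$. All derivatives of $\sigma$ are bounded, so the expression in braces is
\[
ex\,\sigma'(\eta(x))+\sum_{j=1}^L\sigma^{(j)}(\eta(x))\frac{\Delta^j}{j!}+O(e^2+|e\Delta|+|\Delta|^{L+1}).
\]
By \eqref{info} and Lemma~\ref{lem:smooth}, the first term contributes $e\{I+O(\delta+\epsilon_n)\}$. By \eqref{orth}, only $j=L$ survives in the sum. This proves \eqref{b1}. The same expansion, with $e=0$ and $\tau N$ in place of $\Delta$, proves \eqref{b2}.

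For \eqref{b4}, replace $p_x$ by $\hat p_x$ again and expand to second order in $\Delta$. The linear terms cancel. Since $\sigma''=\sigma'(1-2\sigma)$, the coefficient of $\Delta^2$ is $w^\circ$.
\end{proof}

\begin{lemma}\label{lem:iterate}
For $L\ge2$, Step 2 gives $\tilde\theta-\theta_0=O_P(n^{-1/2}+\delta^L)$.
\end{lemma}

\begin{proof}
The summands in Step 2 and their derivatives in $\vartheta$ are bounded. On each interval of $\Theta$, a function is bounded by its absolute value at an endpoint plus the integral of its absolute derivative. Hence both averages are within $O_P(n^{-1/2})$ of their means, uniformly in $\vartheta$.

Put $e_k=\theta_0-\vartheta_k$. If $e_k=O_P(\delta)$, then \eqref{b1}, \eqref{b3} and \ref{A5} give
\[
e_{k+1}=O_P(\delta|e_k|+\delta^L+n^{-1/2}).
\]
Start from Lemma~\ref{lem:lasso} and apply this $L-1$ times.
\end{proof}

In the next two lemmas, $L\ge3$ and $\delta\ge n^{-1/7}$.

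\begin{lemma}\label{lem:net}
With probability tending to one, the set $\A$ from Step 3 satisfies
\begin{equation}\label{cert}
\Gamma(v)\le C\Big(\delta+\max_{u\in\A}|u^Tv|\Big)\quad\text{for every $2s$-sparse unit vector }v.
\end{equation}
\end{lemma}

\begin{proof}
We first show that a suitable set exists. The function $\Gamma$ is $C$-Lipschitz on the unit ball by \ref{A2}. By Theorem~\ref{thm:width}, it is bounded there by a seminorm $\Lambda$ with $E\Lambda(G)\le C\log^4d$. Write $\Lambda(v)=\max_{y\in S}y^Tv$, with $S$ compact, convex and symmetric. By \ref{F3}, $S$ has a $\delta$-net $S_0$ with
\[
\log|S_0|\le C\delta^{-2}\log^8d\le n\delta^4.
\]
The last inequality holds for large $n$, because $n\delta^6\ge n^{1/7}$ and $\log d=n^{o(1)}$. Let $\A_0$ consist of the normalized points of $S_0$, with any unit vector in place of a zero point.

Take a unit vector $v$, and let $v'$ be its projection onto the convex set $\{\Lambda\le2\delta\}$. Then $\|v'\|\le1$, so $\Gamma(v)\le2\delta+C\|v-v'\|$. Suppose that $v\ne v'$. The optimality condition for the projection makes $v-v'$ a positive multiple of some $y\in S$ with $y^Tv'=2\delta$. Consequently
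\[
y^Tv=2\delta+\|y\|\,\|v-v'\|,\qquad\|y\|\ge2\delta.
\]
A point $y_0\in S_0$ within $\delta$ of $y$ has $y_0^Tv\ge\|y\|\,\|v-v'\|$ and $0<\|y_0\|\le\frac32\|y\|$. Thus $\|v-v'\|\le\frac32\max_{u\in\A_0}|u^Tv|$, and $\A_0$ satisfies \eqref{cert}.

Now consider Step 3. By Chebyshev's inequality, each block mean is within $C\delta$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, each median has this accuracy with probability at least $1-d^{-5s}$. Since $|\mathcal V|\le d^{4s}$, we get $\max_{\mathcal V}|\hat\Gamma-\Gamma|\le C\delta$ with probability tending to one. The criterion in Step 3 is then at most $C$ at $\A_0$, and hence also at $\A$. This gives \eqref{cert} on $\mathcal V$. The Lipschitz property extends it to all $2s$-sparse unit vectors.
\end{proof}

\begin{lemma}\label{lem:refit}
Put $v=\beta_0-\tilde\beta$, and evaluate $w$ at $(\tilde\theta,\tilde\beta)$. Then $\|v\|+\hat\tau=O_P(\delta)$ and
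\begin{equation}\label{match}
E[w(v^TZ)^L]-E[w]E[N^L]\hat\tau^L=O_P(\delta^{L+1}).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The weights.} Let $H=E[\sigma'(\eta)WW^T]$, evaluated at $(\tilde\theta,\hat\beta)$. By \eqref{curv}, $\|H^{-1}\|\le C$ with probability tending to one. For $u\in\A$, consider the candidate $\omega=W^TH^{-1}(0,u)$. For a unit vector $y$, the variable $\omega\sigma'(\eta)W^Ty$ has bounded sub-exponential norm and mean $(0,u)^Ty$.

Let $y$ range over $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $2s+1$. There are at most $\exp(Cn\delta^2)$ pairs $(u,y)$. By Bernstein's inequality, all their averages are within $C\delta$ of their means with probability tending to one. The same inequality gives $\En_4\omega^2\le C$ for all $u$. Hence the minimum of \eqref{weights} is at most $C$, simultaneously over $u\in\A$.

\emph{The linear functionals.} Now use the minimizing weights. Put $z=(\theta_0-\tilde\theta,\beta_0-\hat\beta)$, which is $(2s+1)$-sparse and has norm $O_P(\delta)$. Taylor's theorem gives
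\begin{align*}
\hat m_u-u^T\beta_0={}&\En_4[\omega\{Y-\sigma(\theta_0X+Z^T\beta_0)\}]\\
&+z^T\{\En_4[\omega\sigma'(\eta)W]-(0,u)\}+O\big(\En_4[|\omega|(z^TW)^2]\big).
\end{align*}
The weights do not use the outcomes in fold 4. By Hoeffding's inequality and $\log|\A|\le n\delta^4$, the first term is $O_P(\delta^2)$ uniformly in $u$. The second is at most $C\delta\|z\|$ in absolute value. The third is at most $C\{\En_4(z^TW)^4\}^{1/2}=O_P(\delta^2)$, because $z$ is independent of fold 4.

The criterion \eqref{refit} is therefore $O_P(\delta)$ at $\beta_0$, and hence also at $\tilde\beta$. It follows that
\[
\|v\|=O_P(\delta),\qquad\max_{u\in\A}|u^Tv|=O_P(\delta^2).
\]

\emph{The moments.} Since $v$ is $2s$-sparse, Lemma~\ref{lem:net} and homogeneity give $\Gamma_{L,w}(v)=O_P(\delta^{L+1})$. For even $L$ they also give $\Gamma_{2,w^\circ}(v)=O_P(\delta^3)$. Here $w$ and $w^\circ$ are evaluated at $(\tilde\theta,\hat\beta)$. Moving to $(\tilde\theta,\tilde\beta)$ changes them by at most $C|Z^T(\tilde\beta-\hat\beta)|$, which preserves both bounds. This proves the lemma for odd $L$.

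Let $L$ be even. The function $w^\circ$ has constant sign, and $|w^\circ|$ is bounded below where $Z^T\tilde\beta$ is bounded. Thus $|E[w^\circ]|\ge c$ with probability tending to one. By \eqref{b4}, Lemma~\ref{lem:iterate} and $n^{-1/2}\le\delta^3$, the numerator in Step 5 is $E[w^\circ]E(v^TZ)^2+O_P(\delta^3)$. The denominator is $E[w^\circ]+O_P(n^{-1/2})$. Hence $\hat\tau^2=E(v^TZ)^2+O_P(\delta^3)$, and so $\hat\tau^L=\{E(v^TZ)^2\}^{L/2}+O_P(\delta^{L+1})$. This proves \eqref{match}.
\end{proof}

Both lower bounds use the following pair of exact logistic models.

\begin{lemma}\label{lem:pair}
There is $c_1=c_1(L)>0$ with the following property. Let $\rho>0$ be small enough, let $0<\xi\le1/(2L)$, and put $\zeta=c_1\xi\rho^L$. For every $s$-sparse unit vector $u\in\R^{d-1}$, there are laws $P_u^0,P_u^1\in\Pn$, with $\theta_0=1$ and $\theta_0=1+\zeta$ respectively, such that:
\begin{enumerate}[label=(\roman*)]
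\item $X$ is uniform and independent of $Z$. The law of $(X,Y)$ is the same under both and does not depend on $u$.
\item Under $P_u^m$, given $(X,Y)=(x,y)$, we have $Z=(1,\nu u+G)$ with $\nu$ independent of $G$. The law $\mathcal D^m_{xy}$ of $\nu$ has at most $(L+1)^2$ atoms and does not depend on $u$. With $C=C(L)$,
\[
|\nu|\le\tfrac12,\qquad|E\nu|\le C\rho,\qquad E|\nu|\le C(\xi+\rho),\qquad E\nu^2\le C(\xi+\rho^2).
\]
\end{enumerate}
The law of $(X,Y)$ and the laws $\mathcal D^m_{xy}$ are obtained by solving linear systems of fixed size.
\end{lemma}

\begin{proof}
\emph{The family.} Put $\nu_0=0$, and fix distinct nonzero $\nu_1,\dots,\nu_L\in[-1/4,1/4]$ with sum zero. Let $\varphi$ be the standard normal density. For $q\in\R^{L+1}$, define
\[
\varphi_q(t)=\sum_{k=0}^Lq_k\varphi(t-\nu_k),\qquad F_\theta(U)=\prod_{x=0}^{L-1}(1+e^{\theta x}U),\qquad F_{\theta,x}(U)=\frac{F_\theta(U)}{1+e^{\theta x}U}.
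\]
When $q$ is a probability vector, let $Z=(1,Z')$, where $t=u^TZ'$ has density proportional to $\varphi_q(t)F_\theta(e^{\rho t})$. Let the component of $Z'$ orthogonal to $u$ be an independent standard normal vector. Take $X$ uniform and independent of $Z$, and generate $Y$ from \eqref{model} with $\theta_0=\theta$ and $\beta_0=(0,\rho u)$.

For polynomials $F$ of degree at most $L$, put $\mathcal L_q(F)=\int F(e^{\rho t})\varphi_q(t)\,dt$. Then
\begin{equation}\label{ratio}
P(Y=0\mid X=x)=\frac{\mathcal L_q(F_{\theta,x})}{\mathcal L_q(F_\theta)},\qquad\mathcal L_q(U^j)=e^{j^2\rho^2/2}\sum_kq_ke^{j\rho\nu_k}.
\end{equation}

\emph{Matching the law of $(X,Y)$.} For $P_u^0$, take $\theta=1$ and $q=(1-L\xi,\xi,\dots,\xi)$. The $L+1$ polynomials $F_\theta$ and $F_{\theta,x}$ form a basis, as evaluation at the points $-e^{-\theta x}$ shows. Let $\Phi$ be the linear map that takes this basis at $\theta=1+\zeta$ to the basis at $\theta=1$. By smoothness, $\Phi=\mathrm{Id}+O(\zeta)$. Define
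\[
\mathcal L'(F)=\mathcal L_q(\Phi F)/\mathcal L_q(\Phi1).
\]
Then $(1+\zeta,\mathcal L')$ gives the same ratios in \eqref{ratio} as $(1,\mathcal L_q)$. Moreover $\mathcal L'(1)=1$ and $\mathcal L'(U^j)-\mathcal L_q(U^j)=O(\zeta)$.

The equation $\mathcal L_{q'}=\mathcal L'$ is a Vandermonde system for $q'$. Its $L+1$ nodes $e^{\rho\nu_k}$ are bounded and separated by $c\rho$. By Lagrange interpolation, its inverse has entries $O(\rho^{-L})$. So $\|q'-q\|_\infty\le C\zeta\rho^{-L}\le\xi/2$ for small $c_1$, and $q'$ is a probability vector. Define $P_u^1$ by $(1+\zeta,q')$. This proves (i).

The equations for $j=0$ and $j=1$ give $\rho\sum_k(q_k'-q_k)\nu_k=O(\zeta+\xi\rho^2)$. Since $\sum_kq_k\nu_k=0$, it follows that $\sum_kq_k'\nu_k=O(\rho)$.

\emph{The conditional laws.} Given $(x,y)$, the density of $t$ under $P_u^0$ is proportional to $\varphi_q(t)e^{y\rho t}F_{\theta,x}(e^{\rho t})$. This is a nonnegative combination of the functions $e^{j\rho t}\varphi_q(t)$, $0\le j\le L$. After normalization, each of these is a mixture of unit-variance normal densities with centers $\nu_k+j\rho$ and weights $q_k\{1+O(\rho)\}$. The same holds under $P_u^1$ with $q'$. All the bounds in (ii) follow.

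\emph{The assumptions.} Marginally, $Z'=\nu u+G$ with $|\nu|\le1/2$, which gives \ref{A2}. The negative log-density of $t$ has second derivative $1-\Var(\nu\mid t)\ge3/4$. Thus $Z'$ is strongly log-concave, and \ref{A6} holds. As $\rho\to0$, $I$ tends to $\iota(1,0,(1/L,\dots,1/L))$. This is positive, because all $\mu_x\ge1/2$ and \eqref{logitder} is positive on $(1/2,1)$. The other assumptions are immediate.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:upper}--\ref{thm:comp}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\delta\ge n^{-1/7}$. Consider one half of the sample, and condition on the other. Put $e=\theta_0-\tilde\theta$, and evaluate at $(\tilde\theta,\tilde\beta)$. An observation contributes
\[
\Psi=a\{Y-\sigma(\logit\bar\mu+ae)\}
\]
to $\ell_n'(\theta_0)$. Since $|\bar\mu-\sigma(\eta)|\le\hat\tau$,
\[
\Psi=a\{Y-\sigma(\eta)\}-a\{\bar\mu-\sigma(\eta)\}-ea^2\sigma'(\eta)+O(e^2+|e|\hat\tau).
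\]
Take expectations and apply \eqref{b1}--\eqref{b3}. The terms $eI$ cancel, and \eqref{match} controls the terms of order $L$. By Lemma~\ref{lem:iterate}, $|e|\delta=O_P(\delta^{L+1})+o_P(n^{-1/2})$. Therefore
\[
E\Psi=O_P(\delta^{L+1})+o_P(n^{-1/2}).
\]
Let $\Psi^0=a_X(\theta_0,Z^T\beta_0,p(Z))\{Y-\sigma(\theta_0X+Z^T\beta_0)\}$. This variable is bounded, with mean zero and variance $I$. Lemma~\ref{lem:smooth} gives $E(\Psi-\Psi^0)^2=o_P(1)$. Apply Chebyshev's inequality in each half and add the results:
\begin{equation}\label{score}
\frac1n\ell_n'(\theta_0)=\frac1n\sum_{i=1}^n\Psi_i^0+O_P(\delta^{L+1})+o_P(n^{-1/2}).
\end{equation}

By \eqref{b3} and Chebyshev's inequality, $\ell_n''(\theta_0)/n=-I+o_P(1)$. Also $|\ell_n'''|\le Cn$, and $\ell_n$ is concave. So a unique maximizer exists with probability tending to one, and
\[
\hat\theta-\theta_0=\{I+o_P(1)\}^{-1}\ell_n'(\theta_0)/n.
\]
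Together with \eqref{score}, this gives the rate. When $\delta^{L+1}=o(n^{-1/2})$, Lyapunov's central limit theorem gives asymptotic normality.

Uniformly over bounded $t$, we have $\ell_n(\hat\theta+t/\sqrt n)-\ell_n(\hat\theta)=-It^2/2+o_P(1)$. By concavity, with probability tending to one this difference is at most $-c|t|$ for all $|t|\ge1$. The prior density is bounded, and near $\Theta$ it is uniformly continuous and bounded below. Dominated convergence now gives the approximation in total variation.

Each fixed posterior quantile is thus $\hat\theta+z/\sqrt{nI}+o_P(n^{-1/2})$, where $z$ is the corresponding standard normal quantile. The claims about length and coverage follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:pair} with $\xi=\rho=c_2\delta$. Let $u=1_S/\sqrt s$, where $S$ is a uniformly random $s$-subset of $\{1,\dots,d-1\}$. Under the law $Q$, let $(X,Y)$ have the common law in the lemma, and let $Z=(1,G)$ be independent of it.

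The likelihood ratio $dP_u^m/dQ$ has the form $1+r_{XY}(u^TZ')$, where $Er_{xy}(N)=0$. By Minkowski's inequality,
\[
\{Er_{xy}(N)^2\}^{1/2}\le E\sqrt{e^{\nu^2}-1}\le C\rho.
\]
Let $u'=1_{S'}/\sqrt s$ be an independent copy of $u$. The Hermite expansion of $r_{xy}$ has no constant term, and $0\le u^Tu'\le1$. Hence
\[
E_Q[r_{XY}(u^TZ')\,r_{XY}(u'^TZ')]\le C\rho^2|S\cap S'|/s.
\]
The moment generating function of the hypergeometric variable $|S\cap S'|$ is bounded by that of the corresponding binomial variable. So the mixture $\bar P^m=E_u(P_u^m)^{\otimes n}$ satisfies
\[
1+\chi^2(\bar P^m,Q^{\otimes n})\le E\exp(Cn\rho^2|S\cap S'|/s)\le\exp\Big(\frac{s^2}{d-1}\,d^{Cc_2^2}\Big).
\]
This tends to one if $Cc_2^2\le\kappa$. The total variation distance between $\bar P^0$ and $\bar P^1$ then tends to zero. Their values of $\theta_0$ differ by $\zeta=c_1(c_2\delta)^{L+1}$. Every estimator therefore errs by at least $\zeta/2$, with probability at least $1/2-o(1)$, under some $P_u^m$.

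For the term $n^{-1/2}$, take $Z=(1,G)$, $\beta_0=0$, $X$ uniform and independent of $Z$, and $\theta_0\in\{1,1+c_3/\sqrt n\}$. The Kullback--Leibler divergence between the two samples is at most $Cc_3^2$. For small $c_3$, Pinsker's inequality shows that under one of the two laws, the error is at least $c_3/(2\sqrt n)$ with probability at least $2/5$. Using the larger of the two separations proves the theorem.
\end{proof}

\begin{remark}\label{rem:binary}
For $L=2$, use the family in the proof of Lemma~\ref{lem:pair} with $\theta=1$ and $q=(1,0,0)$. The law $Q$ now belongs to the model. By \eqref{ratio}, its log-odds ratio is $1-\{\sigma(1)-\sigma(0)\}\rho^2+O(\rho^4)$. The same chi-square calculation gives the lower bound $n^{-1/2}+\delta^2$, which matches Theorem~\ref{thm:comp}(a).
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Part (a) is Lemma~\ref{lem:iterate}. For part (b), suppose that such an estimator exists. We construct a test for a planted clique.

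\emph{Parameters.} Choose $\gamma>0$ with $\alpha(2+\gamma)<\alpha'$ and $(L+2)\gamma<\varepsilon$. Take a graph with $k$ parts of size $B=\lceil k^{1+\gamma}\rceil$. Since $\alpha<1$, we can choose $n$ with $s=\lceil n^\alpha\rceil=\lfloor k/2\rfloor$. Then $B\le Cs^{1+\gamma}$ and $sB\le d-1$ for large $k$. Apply Lemma~\ref{lem:pair} with
\[
\xi=s^{-2\gamma},\qquad\rho=s^{-\gamma}\sqrt{s/n}.
\]
For large $n$, the separation satisfies
\[
\zeta=c_1s^{-(L+2)\gamma}(\log d)^{-L/2}\delta^L\ge2n^{-\varepsilon}\delta^L.
\]

\emph{Gaussianization.} Form the adjacency matrix between the first $s$ parts and the next $s$ parts. Append columns of fair bits until there are $d-1$ columns. Apply \ref{F5} to every entry, with $R=d^2$ and $\mu=1/\log n$. Up to total variation error $o(1)$, this gives $s$ matrices $A_1,\dots,A_s$ of size $B\times(d-1)$ with the following law. Under the null, their entries are independent standard normal variables. Under the alternative, given the clique,
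\[
A_l=\mu\sqrt s\,e_{j_l}u^T+\text{standard normal noise}.
\]
Here $e_{j_l}$ indicates the planted row in part $l$, and $u=1_S/\sqrt s$, where $S$ is the set of planted columns.

\emph{Generating trials.} Put $r=\lceil\log n\rceil$. We generate $2r$ data sets of size $n$, of which $r$ have type $m=0$ and $r$ have type $m=1$. Draw all $2rn$ pairs $(X_i,Y_i)$ independently from the common law in Lemma~\ref{lem:pair}. Divide their indices into $s$ groups of size at most $B'=\lceil2rn/s\rceil$. Since $\alpha>1/2$, we have $B'\le B$.

For group $l$, draw a matrix $V_l$ with one row for each member and $B$ columns. Given the pairs, its entries are independent. Those in row $i$ have law $\mathcal D^m_{X_iY_i}$, where $m$ is the type of the data set containing $i$. By Lemma~\ref{lem:pair}(ii), the conditional mean of $V_l$ has norm at most $C\rho\sqrt{BB'}$. By \ref{F4} and a union bound, with probability tending to one,
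\[
\max_l\|V_l\|\le C\Big\{\rho\sqrt{BB'}+\sqrt{(\xi+\rho^2)B\log n}+\log n\Big\}\le C\sqrt{s^{1-\gamma}\log n}\le\mu\sqrt s.
\]
If some $\|V_l\|$ exceeds $\mu\sqrt s$, accept the null. Otherwise put $R_l=V_l/(\mu\sqrt s)$. The covariates $Z_i'$ of group $l$ are the rows of
\[
R_lA_l+(\mathrm{Id}-R_lR_l^T)^{1/2}G_l,
\]
where $G_l$ is a fresh standard normal matrix. Set $Z_i=(1,Z_i')$.

\emph{The laws produced.} Given the pairs and the $V_l$, the noise in these rows consists of independent standard normal variables. Under the alternative, row $i$ also has mean $(V_l)_{ij_l}u$. Given the pairs, these coefficients are independent and have the laws in Lemma~\ref{lem:pair}(ii). So, given the clique and up to total variation error $o(1)$, the data sets are independent, and one of type $m$ has law $(P_u^m)^{\otimes n}$. Under the null, up to the same error, all $2r$ data sets are independent and identically distributed.

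\emph{The test.} Run the estimator on each data set, and guess type $1$ exactly when $\check\theta\ge1+\zeta/2$. Under the alternative, each guess is correct with probability at least $2/3$. Under the null, the expected fraction of correct guesses is exactly $1/2$. Reject the null when the fraction exceeds $7/12$. By Hoeffding's inequality, both error probabilities tend to zero. The test runs in polynomial time, which contradicts the conjecture.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first claim follows from Theorem~\ref{thm:upper}. For the second, $\alpha>(L-1)/L$ implies $\sqrt n\,n^{-\varepsilon}\delta^L\to\infty$ for small $\varepsilon>0$. The midpoint of an interval with the stated properties would therefore contradict Theorem~\ref{thm:comp}(b).
\end{proof}

\end{document}
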